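# RANKING MANY RARE CLASSES AS WELL AS THE BEST CLASSWISE RULE: MINIMAX REGRET FOR MONOTONE LOCAL PRECISION RATES

Claude

*Autonomous unpublished manuscript*

**Abstract:** Sorting object-class pairs by their local precision rates (LPRs) optimizes the pooled precision-recall curve. These rates cannot be estimated accurately, however, when most classes have few positive training objects. We show that one can still match the best classwise rule, namely the best function, common to all classes and chosen with knowledge of the distribution, of a class's own labels and score ranks. We assume $M$ i.i.d. training objects with continuous scores, monotone LPRs, and a known bound $L\le M$ on the number of labels per object. The dependence among classes is arbitrary. For up to $e^M$ classes, one randomized ranking comes within $O(L/\sqrt{\log M})$ expected correct calls per object of the best classwise rule, at all call rates simultaneously. This order cannot be improved, and without monotonicity the gap can remain of order $L$. When the expected number of positives per class is at most $\Lambda$, with $2\le\Lambda=o(\log M)$, the minimax cost-weighted regret is $LM^{-1/3+o(1)}$. The rate-optimal procedure is not computationally efficient. An explicit Good-Turing version runs in near-linear time and is within a factor $\sqrt{\log\log M}$ of the general rate.

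*Key words and phrases:* Compound decision, Good-Turing estimation, local precision rate, minimax regret, multi-label classification, sparse grids.

## 1. Introduction

A multi-label classifier is often built in two stages. A scoring function is first learned for each of $K$ classes, and the $K$ lists of scores are then merged. Jiang et al. (2014) solved the second stage at the population level. When the local precision rates (LPRs) are monotone, ranking by LPR maximizes the pooled precision at every recall. Koyejo et al. (2015) obtained related threshold characterizations for micro-averaged measures.

In practice the merge is learned from $M$ labelled objects. The usual approach treats one class at a time, using empirical p-values or false discovery rates, smoothed precision curves (Jiang et al. (2014)), or isotonic regression (Zadrozny and Elkan (2002)). The accompanying theory needs many positives in each class. Jiang et al. (2014) give pointwise limits for a fixed class, and the error bound of Ye et al. (2022) for the hierarchical extension grows linearly in $K$. Yet in disease diagnosis, gene annotation and document tagging, many classes have only a handful of positives. Jiang et al. (2014) also observed that the estimator with the better convergence rate can give the worse ranking. This raises the question of which transformation should be used, and whether one procedure can always do as well as the best of them.

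Questions of this type go back to Robbins (1951) and Good (1953). For estimating a discrete distribution, there are procedures that compete with an oracle on every instance (Orlitsky and Suresh (2015); Valiant and Valiant (2016); Han et al. (2025)). There each symbol has one parameter, and the counts are independent or multinomial. The closest work on curves is that of Li and Yang (2026), who recalibrate many monotone maps, each from its own sample, under squared error. They find minimax rates for maps near a common shape. For maps drawn from a prior, they bound the excess over the Bayes risk when the law of one map's data is known, and leave open a procedure for finitely many maps. In the ranking problem there is no prior and no common shape. Moreover, all classes are observed on the same objects, and their scores and labels can be strongly dependent.

In this paper we determine how closely the best classwise rule can be matched. The rules considered use score ranks only. We assume i.i.d. objects, continuous scores, monotone LPRs, at most $L\le M$ labels per object, and $K\le e^M$. The minimax gap between the two curves of expected correct calls then has exact order $L/\sqrt{\log M}$. There is a transition at order $\log M$ expected positives per class. Below a small multiple of $\log M$ the regret is polynomially small, and the exponent for cost-weighted regret is $1/3$ in the range from $2$ to $o(\log M)$. At a large multiple of $\log M$ the logarithmic rate is already unavoidable. Monotonicity is not needed for the population optimality of LPR ranking, but we show that it cannot be dropped here.

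The proofs combine a Good-Turing formula for rank patterns with an approximation theorem for mixtures of monotone Bernoulli sequences. The latter uses sparse grids (Bungartz and Griebel (2004)). Their nearly dimension-free rates are known in fixed dimension (Blei, Gao, and Li (2007); Fang, Guntuboyina, and Sen (2021)), whereas our dimension is of order $\log M$. Dependence is handled through the stability of exponential weights (Bousquet and Elisseeff (2002); McSherry and Talwar (2007)). To merge decisions made at different costs we adapt the game of Okoroafor, Kleinberg, and Kim (2025) and Gibbs and Tibshirani (2025).

Section 2 defines the benchmark and presents two procedures with their guarantees. Section 3 gives the lower bounds, and Section 4 discusses limitations. The main proofs are in the Appendix.

## 2. Method

### 2.1. Problem formulation and notations

Let $N=M+1$. Objects $1,\dots,M$ are used for training, and object $N$ is to be classified. Object $x$ has scores $S_{k,x}$ and labels $Q_{k,x}\in\{0,1\}$, for $k\in[K]=\{1,\dots,K\}$. We omit $x$ when $x=N$. Let $F_k$ be the cdf of $S_k$, and put
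$$T_k=1-F_k(S_k),\qquad \eta_k(t)=P(Q_k=1\mid T_k=t),\qquad \pi_k=P(Q_k=1).$$
Thus $\eta_k(t)$ is $LPR_k(1-t)$ in the notation of Jiang et al. (2014). Write $\Pi=\sum_k\pi_k$. We use three conditions.

**C1** The $N$ objects are i.i.d., and each $F_k$ is continuous.

**C2** Each $\eta_k$ is nonincreasing.

**C3** $\sum_kQ_k\le L$ almost surely, for a known integer $L\ge1$.

Nothing else is assumed about the joint law. The letters $C$ and $c$ denote positive absolute constants that may vary, and $M$ is always larger than an absolute constant.

A *decision* $a\in[0,1]^K$ gives the probabilities of calling the new object positive in each class. It may depend on the training data, the new object's scores, and auxiliary randomness. Its expected numbers of calls and hits are
$$D(a)=E\sum_ka_k,\qquad H(a)=E\sum_ka_kQ_k,$$
where the expectation includes the training sample. The pooled precision is $H/D$ and the pooled recall is $H/\Pi$. When a call costs $\theta$, the utility is $U_\theta(a)=H(a)-\theta D(a)$.

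Let $\rho_k(x)$ be the rank of $S_{k,x}$ among the $N$ scores of class $k$, with rank 1 the highest. Put
$$r_k=\rho_k(N),\qquad Z_k=\{\rho_k(x):Q_{k,x}=1\},\qquad A_k=Z_k\setminus\{r_k\}.$$
The *context* $(A_k,r_k)$ is observed. A *classwise rule* is a decision $a_k=\varphi(A_k,r_k)$, with the same function $\varphi$ for all $k$. Thresholded empirical p-values, empirical false discovery rates and isotonic fits on ranks are classwise rules. So is the thresholded LPR estimate in Algorithm 1 of Jiang et al. (2014), with any kernel and a cross-validated bandwidth. Define
$$V(\theta)=\max_\varphi U_\theta(\varphi),\qquad H^*(d)=\max\{H(\varphi):D(\varphi)\le d\}.$$
The maximizers may depend on the unknown distribution.

A *procedure* returns estimated LPRs $\hat p\in[0,1]^K$, using the same information as a decision. Let $\hat H(d)$ be the expected number of hits when $\hat p$ is cut, with ties broken at random, so as to make $d$ expected calls. The *regret* and the *curve gap* are
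$$R=\sup_{0<\theta\le1}\big\{V(\theta)-U_\theta(\mathbb I\{\hat p\ge\theta\})\big\},\qquad \Gamma=\sup_{0\le d\le K}\{H^*(d)-\hat H(d)\}.$$

**Proposition 1.** *For every procedure, $\Gamma\le R$.*

*Proof.* The cut with $d$ calls is a mixture of $\mathbb I\{\hat p\ge\theta\}$ and $\mathbb I\{\hat p>\theta\}$ for some $\theta\in[0,1]$. Both have utility at least $V(\theta)-R$. This follows from the continuity of $V$, together with $V(0)=\Pi$ and $V(1)=0$. Hence $H^*(d)\le V(\theta)+\theta d\le\hat H(d)+R$. ∎

So at every call rate $d$, no classwise rule gains more than $R/\Pi$ in recall or $R/d$ in precision.

### 2.2. The best classwise rule and the Good-Turing formula

Let $P_p$ be the law of a random subset of $[N]$ that contains each $r$ independently with probability $p_r$. Call it *monotone* if $p_1\ge\dots\ge p_N$. Given the ordered values $T_{(1)}<\dots<T_{(N)}$ of class $k$, the set $Z_k$ has the monotone law with $p_r=\eta_k(T_{(r)})$. The rank $r_k$ is uniform, and it is independent of these values and of $Z_k$. Consequently
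$$\mu(z)=\sum_kP(Z_k=z)$$
is a mixture of monotone laws, with $\sum_z|z|\mu(z)=N\Pi\le NL$. Put
$$u_\theta(\varphi,z)=\sum_{r=1}^N\varphi(z\setminus\{r\},r)\,(\mathbb I\{r\in z\}-\theta).$$
Then
$$NU_\theta(\varphi)=\sum_z\mu(z)u_\theta(\varphi,z)=\sum_{A}\sum_{r\notin A}\varphi(A,r)\{(1-\theta)\mu(A\cup\{r\})-\theta\mu(A)\}.\tag{2.1}$$
For a function $f$ on subsets of $[N]$, define
$$\varphi_f(A,r)=\mathbb I\{(1-\theta)f(A\cup\{r\})>\theta f(A)\}.$$
By (2.1), $\varphi_\mu$ attains $V(\theta)$. The best classwise rules are therefore the cuts of one ranking, by
$$\frac{\mu(A\cup\{r\})}{\mu(A\cup\{r\})+\mu(A)}.\tag{2.2}$$
Like the formula of Good (1953), this compares the frequency of a pattern with that of the same pattern with one more occurrence.

### 2.3. An explicit estimate of LPR

We estimate (2.2) for rare classes and use isotonic regression for the others. Let $\mathrm{iso}(A,r)$ be the value at $r$ of the least squares nonincreasing fit to $(\mathbb I\{i\in A\})_{i\le N}$. This is the lower Venn-Abers estimate (Vovk and Petej (2014)). Throughout, $\gamma=N^{-1/3}/L$.

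Following Birgé (1987), divide $[N]$ into consecutive bins, where the bin starting at $r$ has length $\lceil r/\log^2N\rceil$ and the last bin is truncated. Let $r^-$ be the first rank in the bin of $r$. The *cell* of a context $(A,r)$ records the bin of $r$ and the number of elements of $A$ in each bin.

**Algorithm 1** (Good-Turing LPR). Set $J=\lfloor\log N/(10\log\log N)\rfloor$. For each class $k$:

1. If $|A_k|>J$, put $\hat p_k=\mathrm{iso}(A_k,r_k)$.
2. Otherwise, let $n$ be the number of pairs $(l,r)\in[K]\times[N]$ for which $(A_l\setminus\{r\},r)$ is in the cell of $(A_k,r_k)$. Let $h$ be the number of these pairs with $r\in A_l$. Draw a standard logistic variable $\zeta$, and put
$$\hat p_k=\max\Big[0,\ \min\Big\{\frac{h+\zeta/\gamma}{n},\ \frac{9\log N}{r_k^-},\ 1\Big\}\Big].$$

One table of counts serves all classes, so the time per new object is $KM$ up to logarithmic factors.

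**Theorem 1.** *Under C1–C3, for every $K$, Algorithm 1 satisfies*
$$R\le CL\sqrt{\frac{\log\log M}{\log M}}.$$

### 2.4. A rate-optimal estimate of LPR

The factor $\log\log M$ arises because all positives are located at the same resolution. The next lemma shows that a much smaller space suffices. Put
$$g=\log_2N,\qquad s=\lfloor g/3\rfloor,\qquad \kappa_j=\{4e(1+g/j)\}^{2j}.$$
The sequence $\kappa_j$ is increasing, and $\kappa_j=N^{o(1)}$ when $j=o(\log N)$.

**Lemma 1.** *For each $j\ge1$ there is a linear space $\mathcal V_j$ of functions on the $j$-element subsets of $[N]$, of dimension at most $\kappa_j2^s$, such that every mixture $\mu$ of monotone laws satisfies*
$$\min_{f\in\mathcal V_j}\sum_{|z|=j}|\mu(z)-f(z)|\le\kappa_j2^{-s}\sum_{|z|=j}\mu(z).$$

Let $\mathcal V_0$ consist of all functions on $\{\emptyset\}$. Set $J=\lfloor c_0\log N\rfloor$, where the absolute constant $c_0\le1/2$ is small enough that $\kappa_{J+1}\le N^{1/12}$ for large $N$. For $0\le j\le J$, let $\Phi_{\theta,j}$ be the finite set of rules
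$$\varphi_f\cdot\mathbb I\{|A|\le j,\ \theta r\le9\log N\},\qquad f\in\mathcal V_0\oplus\dots\oplus\mathcal V_{j+1}.$$
Let $\omega_\theta$ be the average over $j$ of the uniform laws on these sets. Let $\Theta$ be the grid $(1+N^{-1/3})^{-i}$, $i=0,1,\dots$, stopped at its first point $\theta_{\min}\le1/(NK)$.

**Algorithm 2** (Sparse-grid LPR). Let $O$ consist of the last $m=\lceil N^{2/3}\rceil$ objects, $x_1<\dots<x_m=N$.

1. **Hold out labels.** Put $\tilde A_k=\{\rho_k(x):x\notin O,\ Q_{k,x}=1\}$ and $\mathcal K=\{k:|\tilde A_k|\le J\}$.

2. **Learn a decision for each cost.** For $\theta\in\Theta$ and $x\in O$, put
$$w_\theta(\varphi)\propto\omega_\theta(\varphi)\exp\Big\{\gamma\sum_ku_\theta(\varphi,\tilde A_k)\Big\},\qquad b_{\theta,k}(x)=\sum_\varphi w_\theta(\varphi)\varphi(\tilde A_k,\rho_k(x)).\tag{2.3}$$
Replace the vector $b_\theta(x)$ by zero if $\theta\sum_kb_{\theta,k}(x)>L$.

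3. **Merge the decisions.** Consider $p\in(\Theta\cup\{0\})^K$ supported on $\mathcal K$, and $q\in\{0,1\}^K$, both with sum at most $L$. Define
$$G_\theta(x,p,q)=\sum_k\big(b_{\theta,k}(x)-\mathbb I\{p_k\ge\theta\}\big)(q_k-\theta).$$
For a probability vector $v$ on $\Theta$, let $\lambda(x,v)$ be a law of $p$ under which $E\sum_\theta v_\theta G_\theta(x,p,q)\le0$ for every $q$. Its existence is shown in Appendix C.2. Define recursively
$$v_{t,\theta}\propto\exp\Big\{\sqrt{\frac{\log|\Theta|}{2mL^2}}\sum_{i<t}\bar G_{i,\theta}\Big\},\qquad \bar G_{t,\theta}=E_{p\sim\lambda(x_t,v_t)}G_\theta(x_t,p,Q_{\cdot,x_t}).$$
Draw $t$ uniformly from $[m]$, and draw $p$ from $\lambda(N,v_t)$.

4. **Output.** Take $p_k$ for $k\in\mathcal K$, and $\mathrm{iso}(A_k,r_k)$ for the other classes. Round down to $\Theta$, raising values below $\theta_{\min}$ to $\theta_{\min}$.

The weights $v_1,\dots,v_m$ involve training labels only.

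**Theorem 2.** *Under C1–C3 and $K\le e^M$, Algorithm 2 has the following properties.*

*(a)*
$$R\le CLM^{-c}+C\sum_{k:\,M\pi_k\ge c\log M}\sqrt{\frac{\pi_k}M}.$$
*In particular, $R\le CL/\sqrt{\log M}$.*

*(b) If $\Lambda_M=o(\log M)$, then $R\le LM^{-1/3+o(1)}$, uniformly over distributions with $\max_kM\pi_k\le\Lambda_M$.*

Thus the rare classes together cost only a negative power of $M$. The procedure needs no knowledge of the $\pi_k$.

## 3. Lower Bounds

The following bounds apply to all procedures, including those that use raw scores and the dependence among classes.

**Theorem 3.** *Let $L\le M$. For every procedure there are distributions satisfying C1 and C3, with $K\le LM$, such that respectively*

*(a) C2 holds, $\max_kM\pi_k\le C\log M$, and $\Gamma\ge cL/\sqrt{\log M}$;*

*(b) C2 holds, $\max_kM\pi_k\le2$, and $R\ge cLM^{-1/3}$;*

*(c) C2 fails, $\max_kM\pi_k\le C$, and $\Gamma\ge cL$.*

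With Proposition 1 and Theorem 2, we obtain the minimax rates.

**Corollary 1.** *Under C1–C3, with $L\le M$ and $K\le e^M$, the minimax values of $R$ and $\Gamma$ are both of exact order $L/\sqrt{\log M}$. Under the further restriction $\max_kM\pi_k\le\Lambda_M$, where $2\le\Lambda_M=o(\log M)$, the minimax value of $R$ is $LM^{-1/3+o(1)}$.*

The reason for part (a) is that a monotone LPR can vary freely over order $\log M$ scales of ranks. A constant number of positives per scale then suffices to identify a class among $M$ others, and a rule that knows the distribution can exploit this. Without monotonicity, three well-placed positives suffice.

No fixed classwise estimate has uniformly vanishing regret, so information must be shared across classes. To see this, take $K=\lfloor M/6\rfloor$ mutually exclusive classes and $\theta=2/M$. Let all $\eta_k$ equal $3/M$, or let all equal $1/M$. If a classwise rule calls with probabilities $\alpha_1$ and $\alpha_2$ in the two cases, its losses are $(1-\alpha_1)K/M$ and $\alpha_2K/M$. In both cases $A_k$ is empty with probability at least $(1-3/M)^M$, and $r_k$ is then uniform. Hence $1-\alpha_1+\alpha_2\ge(1-3/M)^M$.

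## 4. Discussion and Conclusions

For monotone LPRs and a bounded number of labels per object, one need not choose among classwise rank-based transformations. A single ranking asymptotically matches the best of them along the whole pooled curve, under any dependence among classes.

The benchmark excludes methods that use raw scores. Some such restriction is necessary. If the scores of class $k$ lay in $(k,k+1)$, a rule could read off $k$ and attain the population optimum. That optimum cannot be approached uniformly in $K$, as noted at the end of Appendix D.3. The benchmark also makes no use of a class hierarchy.

The results have other limits. The curves are averaged over training samples. The constants are not optimized, and we report no numerical study. Both procedures are randomized, and each estimate depends on the new object's whole score vector. The lower bound of order $M^{-1/3}$ is proved for $R$ and not for $\Gamma$. Finally, Algorithm 2 averages over a very large family of rules. We do not know whether its rates are attainable in polynomial time under arbitrary dependence.

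## Appendix

### A. Auxiliary Lemmas

Fix $\theta\in(0,1]$, an integer $8\le J\le\log N-1$, and a set $O$ of $m\le N/2$ objects containing $N$. Define $\tilde A_k$ and $\mathcal K$ as in Algorithm 2. Algorithm 1 corresponds to $O=\{N\}$.

Write $\beta_k(i)=P\{\mathrm{Bin}(M,\pi_k)\ge i\}$, so that $\beta_k(i)\le(eM\pi_k/i)^i$. For $0\le j\le J$, put
$$\mathcal E_j=\mathbb I\{j<J\}\sum_k\pi_k\beta_k(j+1)+\sum_k\min\Big\{2\pi_k\beta_k(J),\ \frac{2+8\sqrt{N\pi_k}}N\Big\}.$$
Separating the classes with $M\pi_k<J/8$ gives
$$\mathcal E_J\le2^{1-J}L+C\sum_{k:\,M\pi_k\ge J/8}\sqrt{\pi_k/M}\le CL/\sqrt J.\tag{A.1}$$

**Lemma 2.** *Let $\iota_k=\mathbb I\{\mathrm{iso}(A_k,r_k)\ge\theta\}$ and $e_k=|\eta_k(T_k)-\theta|\,\mathbb I[\iota_k\ne\mathbb I\{\eta_k(T_k)>\theta\}]$. Then*
$$E[e_k\mathbb I\{|A_k|>J\}]\le\min\Big\{2\pi_k\beta_k(J),\ \frac{2+8\sqrt{N\pi_k}}N\Big\}.$$

*Proof.* Let $\tau(A)$ be the largest maximizer of $W_A(\tau)=|A\cap[\tau]|-\theta\tau$ over $0\le\tau\le N$. The concave majorant description of isotonic regression shows that $\iota_k=\mathbb I\{r_k\le\tau(A_k)\}$.

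Since $W_A(0)=0$, we have $\theta\tau(A_k)\le|Z_k|$. Also $e_k\le\eta_k(T_k)+\theta\iota_k$. As $r_k$ is uniform and independent of $Z_k$, the expectation is at most
$$\pi_k\beta_k(J)+N^{-1}E[|Z_k|\,\mathbb I\{|Z_k|>J\}]=2\pi_k\beta_k(J).$$

For the second bound, condition on $Z_k$ and on $p_r=\eta_k(T_{(r)})$. Let $w(\tau)=\sum_{r\le\tau}(p_r-\theta)$, which is maximized at $\tau^*=\#\{r:p_r>\theta\}$. Let $\xi=\max_\tau|W_{Z_k}(\tau)-w(\tau)|$. Each $\tau(Z_k\setminus\{r\})$ maximizes $W_{Z_k}$ to within 1, so it maximizes $w$ to within $1+2\xi$.

Let $\tau_-\le\tau^*\le\tau_+$ be the extreme points with this last property. An error occurs only if $r_k\in(\tau_-,\tau_+]$, and
$$\sum_{\tau_-<r\le\tau_+}|p_r-\theta|=2w(\tau^*)-w(\tau_-)-w(\tau_+)\le2+4\xi.$$
Doob's inequality gives $E\xi\le2\sqrt{N\pi_k}$. ∎

Call a set $\mathcal X$ of contexts *$j$-admissible* if
$$\{|A|\le j,\ \theta r\le9\log N\}\subset\mathcal X\subset\{|A|\le j,\ \theta r\le18\log N\}.$$

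**Lemma 3.** *Let $j\le J$, let $\mathcal X$ be $j$-admissible, and suppose $\sum_{|z|\le j+1}|f(z)-\mu(z)|\le\varepsilon NL$. Let $a$ be a decision with $a_k=\iota_k$ for $k\notin\mathcal K$. Let $a^{\mathcal K}$ be $a$ with these coordinates set to zero. Then*
$$V(\theta)-U_\theta(a)\le U_\theta(\varphi_f\mathbb I_{\mathcal X})-U_\theta(a^{\mathcal K})+CL(\varepsilon+m/N)\log N+\mathcal E_j.$$

*Proof.* Given the training data and $T_k$, the mean of $Q_k$ is $\eta_k(T_k)$. Also, $(A_k,r_k)\in\mathcal X$ implies $k\in\mathcal K$. Hence
$$V(\theta)-U_\theta(a)\le U_\theta(\varphi_\mu\mathbb I_{\mathcal X})-U_\theta(a^{\mathcal K})+E\sum_{k\notin\mathcal K}e_k+E\sum_{k\in\mathcal K}(\eta_k(T_k)-\theta)_+\mathbb I\{(A_k,r_k)\notin\mathcal X\}.$$
Lemma 2 bounds the first sum, since $k\notin\mathcal K$ implies $|A_k|>J$. Two events contribute to the second sum.

The first event is $\{k\in\mathcal K,\ |A_k|>j\}$, which is independent of $T_k$. If $j<J$, its probability is at most $\beta_k(j+1)$. If $j=J$, it requires a positive training object in $O$. Its probability is then at most
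$$m\pi_kP\{\mathrm{Bin}(N-m,\pi_k)\le J\}\le\frac{m(J+1)}{N-m+1}.$$

The second event is $\{|A_k|\le j,\ \theta r_k>9\log N\}$. Condition on $r_k$ and $T_k$, with $\eta_k(T_k)>\theta$. By C2, the $r_k-1$ objects ranked above the new one are independently positive with probability at least $\theta$. Their expected number of positives exceeds $8\log N$. By Chernoff's bound, $|A_k|\le J$ has probability at most $1/N$.

It remains to replace $\mu$ by $f$ in (2.1). Within $\mathcal X$, a set $z$ occurs as $A\cup\{r\}$ at most $J+1$ times, and as $A$ at most $18\theta^{-1}\log N$ times. Therefore
$$U_\theta(\varphi_\mu\mathbb I_{\mathcal X})-U_\theta(\varphi_f\mathbb I_{\mathcal X})\le19\varepsilon L\log N.\qquad∎$$

The next lemma is the step that permits arbitrary dependence.

**Lemma 4.** *Let $\omega_\theta$ be a law on a finite set of rules that vanish unless $|A|\le J$ and $\theta r\le18\log N$. Let $b=b_\theta(N)$ be given by (2.3). Suppose $\varphi_0$ and the zero rule both have mass at least $e^{-B}$. Then*
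$$U_\theta(b)\ge U_\theta(\varphi_0)-CL\{(N^{-1/3}+m/N)\log N+N^{-2/3}B\}.$$

*Proof.* Replacing $\varphi_0$ by the zero rule if necessary, assume $U_\theta(\varphi_0)\ge0$. Let $I=([N]\setminus O)\cup\{N\}$, and let $Z_k^I$ be the ranks of the positives of class $k$ in $I$. Put $W(\varphi)=\sum_ku_\theta(\varphi,Z_k^I)$ and $w\propto\omega_\theta e^{\gamma W}$.

For $x\in I$, define $w^x$ in the same way from the sets $Z_k^I\setminus\{\rho_k(x)\}$. Then $w^N$ is the weight in (2.3). Put
$$h_x(\varphi)=\sum_k\varphi(Z_k^I\setminus\{\rho_k(x)\},\rho_k(x))\,Q_{k,x},\qquad d_x(\varphi)=\theta\sum_k\varphi(Z_k^I\setminus\{\rho_k(x)\},\rho_k(x)).$$
The objects in $I$ are exchangeable, so
$$|I|\,U_\theta(b)=E\sum_{x\in I}\sum_\varphi w^x(\varphi)\{h_x(\varphi)-d_x(\varphi)\}.$$

We have $u_\theta\in[-18\log N,\log N]$, and erasing the labels of $x$ changes at most $L$ patterns. Thus $e^{-y}\le w^x/w\le e^y$, where $y=38\gamma L\log N\le1$. Also $0\le h_x\le L$ and $d_x\ge0$. Moreover $\sum_{x\in I}(h_x-d_x)\ge W$, because the objects outside $I$ add only nonpositive terms to $W$. It follows that
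$$|I|\,U_\theta(b)\ge e^yE\sum_\varphi w(\varphi)W(\varphi)-3y|I|L.$$

Nonnegativity of the divergence of $w$ from $\omega_\theta$ gives
$$\sum_\varphi w(\varphi)W(\varphi)\ge\gamma^{-1}\log\sum_\varphi\omega_\theta(\varphi)e^{\gamma W(\varphi)}\ge W(\varphi_0)-B/\gamma.$$
Finally, $Z_k^I\ne Z_k$ for at most $mL$ classes. By (2.1), $EW(\varphi_0)\ge NU_\theta(\varphi_0)-19mL\log N$. Now divide by $|I|\in[N/2,N]$. ∎

### B. Proof of Theorem 1

Let $\delta=1/\log^2N$. There are at most $C\log^3N$ bins. The number of cells with $|A|\le J$ is therefore at most $(C\log^3N)^{J+1}\le N^{1/3}$.

Fix $\theta$. The set $\mathcal X=\{|A|\le J,\ \theta r^-\le9\log N\}$ is $J$-admissible and is a union of cells. Let $\omega_\theta$ be uniform on the 0-1 functions of the cell that vanish outside $\mathcal X$. The weights (2.3) then factor over cells. A cell in $\mathcal X$ with counts $(h,n)$ is called with probability
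$$\{1+e^{-\gamma(h-\theta n)}\}^{-1}=P(h+\zeta/\gamma\ge\theta n).$$
So $b_\theta(N)$ gives the call probabilities of Algorithm 1 on $\mathcal K$, and Lemma 4 applies with $B=N^{1/3}$.

For monotone $p$, let $p'_r$ be the value of $p$ at the last rank in the bin of $r$. Fix a level $y$, and let $i=\#\{r:p_r>y\}$. The ranks with $p_r>y\ge p'_r$ lie in the bin of $i$ and exclude its last rank. There are thus at most $\delta i$ of them. Integrating over $y$ gives $\sum_r(p_r-p'_r)\le\delta\sum_rp_r$, and hence
$$\|P_p-P_{p'}\|_1\le2\delta\sum_rp_r.$$

Replace each $P_p$ by $P_{p'}$ in the mixture $\mu$, and call the result $f$. Then $\|f-\mu\|_1\le2\delta NL$, and $\varphi_f$ depends only on the cell. Lemmas 3 and 4 and (A.1) give
$$R\le CL\{N^{-1/3}\log N+1/\log N+J^{-1/2}\}.\qquad∎$$

### C. Proof of Theorem 2

#### C.1. Proof of Lemma 1

Distance to a linear space is a continuous seminorm. It therefore suffices to treat one monotone $P_p$ with $p_1<1$. Then $P_p(z)$ is proportional to $o^z=\prod_{r\in z}o_r$, where $o_r=p_r/(1-p_r)$ is nonincreasing. Set $o_r=0$ for $r>N$.

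Let $h$ be the power of two with $j\le h<2j$, and let $\sigma=\sum_{r>h}o_r$. Call $[2h]$ the *top*. Cover the remaining ranks by the blocks $(2^b,2^{b+1}]$ with $2h\le2^b<N$. There are at most $g$ blocks.

At level $\ell\ge0$, split each block into $\min(2^\ell,2^b)$ equal intervals. Let $o^{(\ell)}$ equal, on each interval, the value of $o$ at its right end. Telescoping within each block gives
$$\|o-o^{(\ell)}\|_1\le2^{-\ell}\sum_b2^bo_{2^b+1}\le2^{1-\ell}\sigma,$$
where the norm is over the blocks. The last step compares $o_{2^b+1}$ with the values on $(2^{b-1},2^b]$.

Put $\Delta_0=o^{(0)}$ and $\Delta_\ell=o^{(\ell)}-o^{(\ell-1)}$. Each $\Delta_\ell$ is nonnegative and constant on level-$\ell$ intervals. Also $\|\Delta_\ell\|_1\le4\sigma2^{-\ell}$, and $\sum_\ell\Delta_\ell=o$ on the blocks.

Write a $j$-element set as $z=z'\cup\{r_1<\dots<r_n\}$, where $z'$ is its part in the top. Define
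$$f(z)=o^{z'}\sum_{\ell_1+\dots+\ell_n\le s}\ \prod_{i=1}^n\Delta_{\ell_i}(r_i).$$

*Dimension.* Let $\mathcal V_j$ be spanned by the indicators of the sets obtained by fixing $z'$ and requiring each $r_i$ to lie in a given level-$\ell_i$ interval, with $\sum_i\ell_i\le s$. Then $f\in\mathcal V_j$. Put $Y=\{e(1+g/j)\}^j$. There are at most $16^j$ choices of $z'$, at most $Y$ ordered lists of blocks, and at most $Y$ lists of levels. Given these, there are at most $2^s$ lists of intervals. The dimension is thus at most $16^jY^22^s=\kappa_j2^s$.

*Error.* For $n\le j$,
$$\sum_{\ell_1+\dots+\ell_n>s}2^{-(\ell_1+\dots+\ell_n)}=2^nP\{\mathrm{Bin}(s+n,1/2)<n\}\le2^{-s}Y.$$
The difference $o^z-f(z)$ is nonnegative and symmetric in $r_1,\dots,r_n$. Summing over all tuples and dividing by $n!$ gives
$$\sum_{|z|=j}|o^z-f(z)|\le4^j2^{-s}Y\sum_{z'}o^{z'}\frac{\sigma^{n}}{n!},\qquad n=j-|z'|.$$

By monotonicity, deleting at most $h$ ranks leaves total weight at least $\sigma$. Choose $n$ distinct ranks outside $z'$, one at a time. This shows that $\sigma^n/n!\le\sum o^{z''}$, where $z''$ ranges over the $n$-element sets disjoint from $z'$. Each $j$-element set arises as $z'\cup z''$ in at most $2^j$ ways. The error is therefore at most $8^jY2^{-s}\sum_{|z|=j}o^z$, and $8^jY\le\kappa_j$. ∎

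#### C.2. The merging step

The truncation in Step 2 cannot lower $U_\theta$, since it removes only calls whose total cost exceeds $L$. After it, $|G_\theta|\le2L$, because $\theta\,\#\{k:p_k\ge\theta\}\le\sum_kp_k\le L$.

Consider a random $q$ with mean $\bar q$. For $k\in\mathcal K$, let $p_k$ be $\bar q_k$ rounded down to $\Theta\cup\{0\}$. Then $\sum_kp_k\le L$, and every summand of $EG_\theta$ is nonpositive. The minimax theorem for finite games now yields $\lambda(x,v)$.

For $m$ rounds of payoffs in an interval of length $4L$, the exponential weights bound (Cesa-Bianchi and Lugosi (2006), Theorem 2.2) gives, for every $\theta\in\Theta$,
$$\sum_t\bar G_{t,\theta}\le\sum_t\langle v_t,\bar G_t\rangle+4L\sqrt{\tfrac m2\log|\Theta|}.$$
The inner products are nonpositive by the choice of $\lambda$.

Exchanging objects $x_t$ and $N$ preserves the joint law of the data. It also leaves the $\tilde A_k$ and $v_t$ unchanged. Hence $E\bar G_{t,\theta}$ equals the expected value of $G_\theta$ on the new object when $v_t$ is used. Since $K\le e^M$, we have $\log|\Theta|\le C\log N$. Averaging over $t$ gives
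$$U_\theta(b_\theta(N))-U_\theta(\mathbb I\{p\ge\theta\})\le CLN^{-1/3}\sqrt{\log N}.\tag{C.1}$$

#### C.3. Completion of the proof

Fix $j\le J$ and a grid point $\theta>\theta_{\min}$. The positivity sets of a $d$-dimensional linear space have VC dimension at most $d$. By Sauer's lemma, they induce at most $(n+1)^d$ subsets of $n$ points. Here $d\le(j+2)\kappa_{j+1}N^{1/3}$ and $n\le(N+1)^{j+1}$. So every rule in $\Phi_{\theta,j}$, including zero, has prior mass at least $e^{-B}$, with
$$B=C\kappa_{j+1}N^{1/3}\log^3N.$$

Lemma 1 supplies the function $f$ for Lemma 3, with $f(\emptyset)=\mu(\emptyset)$ and $\varepsilon=2\kappa_{j+1}N^{-1/3}$. Lemmas 3 and 4 and (C.1) then give
$$V(\theta)-U_\theta(\mathbb I\{\hat p\ge\theta\})\le CL\kappa_{j+1}N^{-1/3}\log^3N+\mathcal E_j.\tag{C.2}$$

This extends to all $\theta\in(0,1]$. If $\theta\le\theta_{\min}$, every class is called, and the loss is at most $\theta K\le1/N$. Otherwise, let $\theta'$ be the smallest grid point not below $\theta$. The calls at $\theta$ and $\theta'$ agree, and $U_\theta\ge U_{\theta'}$. An optimal rule at $\theta$ has $\theta D\le L$, so $V(\theta)\le V(\theta')+LN^{-1/3}$.

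For part (a), take $j=J$ in (C.2) and use (A.1). For part (b), write $\max(\Lambda_M,1)=\epsilon\log N$, where $\epsilon\to0$, and take $j=\lceil\log N/\sqrt{\log(1/\epsilon)}\rceil$. For large $N$ we have $j<J$ and $\beta_k(J)\le\beta_k(j+1)\le1/N$. Hence $\mathcal E_j\le3L/N$, while $\kappa_{j+1}=N^{o(1)}$. ∎

### D. Proof of Theorem 3

We give constructions for $L=1$. For general $L$, replace each class by $L$ identical copies. This multiplies $V$ by $L$. Averaging a decision over the copies gives a decision for the original problem with $1/L$ of the utility.

In each construction $S_k=1-T_k$, and the $T_k$ are functions of one uniform variable $Y$. Given $Y$, the object has the single label $k$ with probability $\eta_k(T_k)$, and otherwise has no label.

#### D.1. Part (a)

*Construction.* Put
$$n=\lceil\log M\rceil,\qquad t_0=n/M,\qquad \varepsilon=\frac1{100\sqrt n},\qquad B=\lfloor\tfrac12\log_2M\rfloor,\qquad u_i=2^iM^{-1/2}.$$
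A ball of radius $\delta\sqrt B$ in $\mathbb R^B$ has volume at most $(2\pi e\delta^2)^{B/2}$. So for a small absolute $\delta$, there are points $y_1,\dots,y_M\in[1,2]^B$ at mutual distance at least $\delta\sqrt B$. Let $\alpha=800/\delta^2$ and $K=\lfloor c_1M/\log M\rfloor$. For independent uniform signs $\sigma_k$, define
$$\eta_k(t)=\begin{cases}1/2+\sigma_k\varepsilon,&t\le t_0,\\ 1/2-\varepsilon,&t_0<t\le4t_0,\\ 2\alpha M^{-1/2},&4t_0<t\le u_0,\\ \alpha y_{k,i}/(Mu_{i-1}),&u_{i-1}<t\le u_i,\ i\in[B],\\ 0,&t>u_B.\end{cases}$$
These functions are nonincreasing. They have a common nonincreasing envelope $\bar\eta$ with $M\int\bar\eta\le C\log M$.

Let $T_k=Y+k/K \bmod 1$. The $T_k$ are equally spaced, so for small $c_1$,
$$\sum_k\eta_k(T_k)\le\bar\eta(0)+K\int\bar\eta\le3/4.$$
For small $c_1$, also, each object has $T_k\le t_0$ for at most one $k$. We take $\theta=1/2$.

*A good classwise rule.* Let $X_i$ count the training positives of class $k$ with $T_k\in(u_{i-1},u_i]$. Then $EX_i=\alpha y_{k,i}$ and $\mathrm{var}\,X_i\le2\alpha$. By Markov's inequality, $y_k$ is the point nearest to $X/\alpha$, except with probability $8/(\alpha\delta^2)=0.01$.

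Counting instead the positives with training rank in $(Mu_{i-1},Mu_i]$ gives the same vector with probability $1-o(1)$. Indeed, by Chebyshev's inequality, with probability $1-o(1)$ all the order statistics of index $\lfloor Mu_i\rfloor$ lie within $u_i(1\pm M^{-1/8})$. These windows contain $O(M^{-1/8}\log M)$ positives on average.

Let $\hat k$ be the index decoded from the ranks. Consider the classwise rule that calls when $\sigma_{\hat k}=1$ and $r_k\le n$. Its utility on class $k$ is $E[\mathbb I\{\sigma_{\hat k}=1\}I_k]$, where
$$I_k=\int_0^{T_{(n)}}(\eta_k-1/2)$$
and $T_{(n)}$ is now the $n$th smallest training value. Beta moments and Chernoff's bound give
$$E|I_k-\sigma_k\varepsilon t_0|\le\varepsilon E|T_{(n)}-t_0|+E[T_{(n)}\mathbb I\{T_{(n)}>4t_0\}]\le C\varepsilon t_0/\sqrt n+Ct_0e^{-cn}.$$
This is at most $0.01\,\varepsilon t_0$ for large $n$. Averaging over the signs yields
$$E_\sigma V(1/2)\ge0.4K\varepsilon t_0.\tag{D.1}$$

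*Arbitrary decisions.* Allow $2M$ training objects. Flipping $\sigma_k$ affects only objects with $T_k\le t_0$. For these it moves probability $2\varepsilon$ between label $k$ and no label, and both outcomes have probability at least $1/4$. The Kullback-Leibler divergence is therefore at most $2Mt_0\cdot32\varepsilon^2=0.0064$, and the total variation distance is below $0.06$. Calls with $T_k>t_0$ have nonpositive expected utility. So every decision that does not depend on $\sigma$ satisfies
$$E_\sigma U_{1/2}(a)\le0.03K\varepsilon t_0.\tag{D.2}$$

*From rankings to decisions.* Suppose a procedure for the problem with $L$ copies has $\Gamma\le\Gamma_0$ for all $\sigma$. For each $\sigma$, some cut of its ranking has utility at least $LV(1/2)-\Gamma_0$. Delete all calls with $T_k>t_0$, which cannot lower the utility.

Given the training sample, the numbers of calls and hits on an object are now bounded by $L$ and monotone in the cut. Apply the Dvoretzky-Kiefer-Wolfowitz (DKW) inequality to their nested level sets. It shows that the cut with the best empirical utility on $M$ further objects is within $CL/\sqrt M$ of the best cut, in expectation. The resulting decision uses $2M$ objects and does not depend on $\sigma$. By (D.1) and (D.2),
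$$\Gamma_0/L\ge0.37K\varepsilon t_0-C/\sqrt M\ge c/\sqrt{\log M}.\qquad∎$$

#### D.2. Part (b)

*Construction.* Take $K=\lfloor M/6\rfloor$, $T_k=Y$ for all $k$, $\eta_k=\nu_k/M$, and $\theta=2/M$. A *type* $(\tau,s)$, with $\tau=\pm1$ and $s>1/2$, is the function $\nu$ equal to $2+\tau$ on $[0,1/2]$, to 1 on $(1/2,s]$, and to 0 afterwards. Thus $\int\nu\le2$ and $\sum_k\eta_k\le1/2$.

Let $G=\lceil C_1M^{1/3}\rceil$ and $h=1/(8G)$. For $i\in[G]$, put $s_i=1/2+(2i-1)h$ and $I_i=(s_i,s_i+h]$. Draw independent uniform signs $\sigma_1,\dots,\sigma_G$. Give weight $1/G$ to each member of the pairs $(\sigma_i,s_i+h)$ and $(-\sigma_i,s_i)$. Give weight 1 to each of the two *anchors* $(\pm1,1)$. Given $\sigma$, draw the types of the classes independently, with probabilities proportional to weight times $e^{\int\nu}$. Expectations below include $\sigma$ and the types.

*Posterior means.* Let $n_k$ be the number of training positives of class $k$ in $[0,1/2]$. Let $x_k$ be the largest position of a training positive of class $k$, or 0 if there is none. Condition on the training data $\mathcal D$, on $\sigma$, and on the other types. Put $q=\sum_{l\ne k}\eta_l$. The posterior of the type of class $k$ is proportional to
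$$\text{weight}\times(2+\tau)^{n_k}\,\mathbb I\{x_k\le s\}\exp\Big\{\int\nu-\frac1M\sum_{x\text{ without label}}\frac{\nu(Y_x)}{1-q(Y_x)}+O(1/M)\Big\}.$$
The exponent is bounded. Each $\nu$ is a combination of two indicators of initial intervals. So by the DKW inequality, the largest absolute value of the exponent over types has expectation $O(M^{-1/2})$.

Let $m_\sigma(n_k,x_k)$ be the posterior mean of $\tau$ when the exponential factor is omitted. If $n\ge1$, then $m_\sigma(n,x)>0$. If $n=0$, the anchors cancel, as do all pairs except possibly one. This leaves
$$m_\sigma(0,x)=\sum_i\frac{\sigma_i}{Gd_i}\,\mathbb I\{x\in I_i\},$$
where $d_i\in[2,4]$ does not depend on $\sigma$.

Consider any decision that makes no calls when $Y>1/2$. It may depend on $\sigma$, but not otherwise on the types. Since $\eta_k-\theta=\tau_k/M$ on $[0,1/2]$,
$$EU_\theta(a)=\frac1M\sum_kE[a_km_\sigma(n_k,x_k)]+O(M^{-1/2}).\tag{D.3}$$
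Let $a^0_k=\mathbb I\{Y\le1/2,\ n_k\ge1\}$.

*A good classwise rule.* Add to $a^0$ the calls with $Y\le1/2$, $n_k=0$, and $x_k\in I_i$ for some $i$ with $\sigma_i=1$. The anchors alone give $P(n_k=0,\ x_k\in I_i\mid\sigma)\ge c/G$. By (D.3), the added calls gain at least $c/G-O(M^{-1/2})$.

Now replace every position by its rank divided by $N$, which makes the rule classwise. By Hoeffding's inequality, this moves the new object or a positive of class $k$ across any given point with probability $O(M^{-1/2})$. Crossings of $1/2$ therefore cost $O(M^{-1/2})$ in total. Crossings of endpoints of the $I_i$ have probability $O(GM^{-1/2})$. They matter only when $n_k=0$, where $|m_\sigma|\le1/G$, so they also cost $O(M^{-1/2})$. Hence
$$EV(\theta)\ge EU_\theta(a^0)+c/G-O(M^{-1/2}).\tag{D.4}$$

*Arbitrary decisions.* Let $a$ not depend on $\sigma$. We may delete its calls with $Y>1/2$, since $\eta_k<\theta$ there. Put
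$$W_i=\sum_k\mathbb I\{n_k=0,\ x_k\in I_i\}\,E(a_k\mid\mathcal D).$$
This is at most the number of training objects in $I_i$, so $EW_i^2\le C(M/G)^2$. Write $\mathcal I$ for mutual information. Pinsker's inequality gives $E\{E(\sigma_i\mid\mathcal D)^2\}\le2\mathcal I(\sigma_i;\mathcal D)$. Independence of the signs gives $\sum_i\mathcal I(\sigma_i;\mathcal D)\le\mathcal I(\sigma;\mathcal D)$. By (D.3) and the Cauchy-Schwarz inequality,
$$EU_\theta(a)-EU_\theta(a^0)\le\sum_i\frac{E\sigma_iW_i}{MGd_i}+O(M^{-1/2})\le\frac CG\sqrt{\frac{\mathcal I(\sigma;\mathcal D)}G}+O(M^{-1/2}).\tag{D.5}$$

*The information bound.* A sample of Poisson size with mean $2M$ contains at least $M$ objects with probability above $1/2$. So $\mathcal I(\sigma;\mathcal D)$ is at most twice the information in such a sample. Given the types, that sample consists of independent Poisson processes. Class $k$ has intensity $2\nu_k$, and the objects without a label have intensity $2(M-\sum_k\nu_k)$.

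Given $\sigma$ only, the $K$ class processes are i.i.d. Up to a factor free of $\sigma$, their density is
$$\frac{\sum\text{weight}\times e^{-\int\nu}(2+\tau)^n\,\mathbb I\{x\le s\}}{\sum\text{weight}\times e^{\int\nu}},$$
with sums over types. Changing $\sigma$ multiplies the contribution of a pair by a factor in $[e^{-h},e^h]$. The only exception is the pair with $x\in I_i$ in the numerator, whose contribution is at most $C/G$ times that of the anchors. The likelihood ratio to a fixed $\sigma^0$ is thus $1+O(1/G)$, uniformly. The class processes therefore carry information at most $CK/G^2$.

The same comparison of pairs shows that the mean type $\bar\nu_\sigma$ satisfies $\|\bar\nu_\sigma-\bar\nu_{\sigma^0}\|_\infty\le C/G$. Compare the remaining process with a Poisson process of intensity $2(M-K\bar\nu_{\sigma^0})\ge M$. By convexity of the divergence, the additional information is at most
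$$\frac4ME\int\Big(\sum_k\nu_k-K\bar\nu_{\sigma^0}\Big)^2\le C(1+M/G^2).$$

Hence $\mathcal I(\sigma;\mathcal D)/G\le C(1/G+C_1^{-3})$. For a large absolute $C_1$, (D.4) and (D.5) give $EV(\theta)-EU_\theta(a)\ge cM^{-1/3}$. Some realization of the types attains this bound. ∎

#### D.3. Part (c)

Repeat Appendix D.1 with $n$ a large absolute constant. Let $K=G^3$, where $G=\lfloor(c_2M)^{1/3}\rfloor$, and identify the classes with the triples in $[G]^3$. Divide $(1/2,1]$ into three groups of $G$ intervals, each of length $w=1/(6G)$. Keep $\eta_k$ unchanged on $[0,4t_0]$. Set it equal to $10/(Mw)$ on the three intervals named by its triple, and to zero elsewhere.

Put $T_k=Y+k/(2K)\bmod 1/2$ when $Y\le1/2$, and $T_k=Y$ otherwise. For small $c_2$, we again have $\sum_k\eta_k(T_k)\le3/4$, and at most one $T_k$ is below $4t_0$.

All three intervals contain a positive, except with probability $3e^{-10}+o(1)$. Since $M^{-1/2}=o(w)$, the ranks then identify the triple with probability $1-o(1)$. So (D.1), (D.2) and the passage from rankings to decisions hold as before. Now $K\varepsilon t_0$ is bounded below, and therefore $\Gamma\ge cL$ for some $\sigma$. ∎

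If the three intervals are removed, C2 holds and (D.2) remains valid, while the population optimum averages $K\varepsilon t_0/2$. This proves the claim in Section 4 that the population optimum cannot be approached uniformly in $K$.
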